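# Degenerate but Hard: Lattice-Based Lower Bounds for Optimal Commitment in Random Matrix and Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for Stackelberg and security games are routinely tested on random instances. Several random models are known to have degenerate equilibria, which supports the view that random games are easy. We show that two standard random benchmarks need nearly the time of exhaustive search, under the subexponential Learning with Errors assumption. In a zero-sum game with $n$ rows and i.i.d. uniform payoffs, finding an optimal $k$-sparse commitment takes time $n^{k^{1-o(1)}}$ for $(\log n)^{\Omega(1)}\le k\le\log n$. It remains superpolynomially hard up to $k=(\log n)^{2-\Omega(1)}$. In a security game with $n$ random schedules, $R\ge(\log n)^{\Omega(1)}$ resources and a wide range of target counts, finding a Stackelberg equilibrium takes time $n^{R^{1-o(1)}}$, whatever the target values. Nothing is planted in these instances, and the bounds hold even for heuristics that succeed on a small constant fraction of them. The same reduction shows that finding a minimum dominating set of $G(n,1/2)$ is hard for infinitely many $n$.

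## 1 Introduction

Computing an optimal commitment is the algorithmic core of deployed systems for patrolling and infrastructure protection [21]. Two features of these applications make the problem NP-hard: resources that cover several targets at once [13], and limits on the number of distinct plans that an agency can operate [17]. Solvers therefore rely on integer programming and strategy generation. They are compared experimentally, very often on random instances.

Krever, Černý, Blanchard and Kroer [14] question this practice. They prove that the leader obtains nearly the largest possible utility with little effort in two random models: general-sum games with independent uniform payoffs, and security games with disjoint schedules. They then compare data-driven games with further random baselines, including support-bounded strategies in uniform zero-sum matrices and security games with randomized schedules. Behind this comparison lies a question that structural results cannot settle. *Does a random instance of an NP-hard commitment problem retain the difficulty of the problem?*

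We answer positively for both kinds of baseline. In Section 3 we show that an algorithm substantially faster than enumeration on these random games would break Learning with Errors (LWE), the main assumption of lattice-based cryptography. The instances have i.i.d. data and no hidden structure. The algorithm need not certify its answer, and it may fail on most inputs. To our knowledge, these are the first lower bounds of this kind for an equilibrium problem. The security games in question also give the defender almost the best possible utility, so a random model can be degenerate in this sense and still be hard.

Section 4 describes the reduction. Its main ingredient converts a hidden linear relation modulo 1 into a hidden set of actions that avoids a rare bad outcome. The conversion leaks almost no other information, so a solver for ordinary random games returns the hidden actions with noticeable probability.

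## 2 Game Representations and Solution Concepts

**Normal-form games.** A zero-sum game is a matrix $A\in\mathbb R^{n\times m}$ of payoffs to the leader, who picks a row. A mixed strategy $x$ in the simplex $\Delta^n$ has value $V(x)=\min_j(x^\top A)_j$. It is *$k$-sparse* if at most $k$ of its entries are nonzero. We write $x^*(k)$ for a $k$-sparse strategy of largest value. Solving one linear program per support finds it in time $n^k\,\mathrm{poly}(n,m)$.

**Security games.** There are $T$ targets, $R$ identical resources, and $n$ schedules, each a subset of $[T]$. An *allocation* is a set of at most $R$ schedules, and it covers their union. A commitment $x$ is an explicitly listed distribution over allocations. Let $z_t(x)$ be the probability that $x$ leaves target $t$ uncovered. As in the random model of [14], an attack on a covered target gives both players zero. An attack on an uncovered target $t$ gives the attacker $u_a(t)>0$ and the defender $u_d(t)<0$.

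**Strong Stackelberg equilibrium (SSE).** The attacker observes $x$ and picks a target $t$ maximizing $u_a(t)z_t(x)$, breaking ties in the defender's favor. The defender receives $V(x)=u_d(t)z_t(x)\le0$. An SSE commitment $x^*$ maximizes $V$. Expanding the game to normal form and solving one linear program per target [7] takes time $(n^RT)^{O(1)}$.

**Learning with Errors.** Let $\mathbb T=\mathbb R/\mathbb Z$. In dimension $\ell$, let $q$ be the least prime above $\ell^{14}$ and let $\alpha=\ell^{-13}$. An LWE sample with secret $s\in\mathbb Z_q^\ell$ is a pair $(a,\langle a,s\rangle/q+e)\in\mathbb Z_q^\ell\times\mathbb T$, where $a$ is uniform and $e\sim\mathcal N(0,\alpha^2)$.

**Assumption 1.** *For every $\theta<1$ and all large $\ell$, no algorithm running in time $2^{\ell^\theta}$ distinguishes LWE samples with a uniform secret from uniform samples with advantage $2^{-\ell^\theta}$.*

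This is the continuous-noise form of the subexponential LWE assumption used in [8, 11]. Regev [20] gave a quantum reduction to LWE with such parameters from approximating worst-case lattice problems within polynomial factors. The best known algorithms for those problems take time $2^{\Omega(\ell)}$.

Algorithms are randomized and may use advice, whose length counts toward their running time. They access real numbers through their binary digits. As is customary with continuous noise, we describe reductions in exact arithmetic. Each step can be run at finite precision with polynomial overhead. Logarithms are natural.

## 3 Hardness of Benchmarks Built on Random Games

Earlier theory mostly suggests that random games are easy. Nash equilibria of Gaussian or uniform bimatrix games can be found in polynomial time with high probability [4]. In uniform general-sum games, an explicit sparse commitment has optimal loss up to a constant factor [14]. Nash equilibria stay PPAD-hard under constant noise [5], but there the difficulty comes from an adversarial game beneath the noise. For sparse commitments in random games, Afiouni et al. [2] observed experimentally that running times peak at intermediate support sizes.

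Outside game theory, lattice problems have been reduced to unplanted $k$-SUM [6], and to number partitioning and the symmetric perceptron [22]. Solutions to those problems are near-cancellations, which translate into short lattice vectors. A commitment has real weights and satisfies only one-sided inequalities, so it calls for a different argument.

**Random zero-sum normal-form games.** We start with the uniform matrices used in the sparsity experiments of [2, 14]. The proof is in Appendix A.3.

**Theorem 1.** *Fix $\delta,\epsilon\in(0,1)$, and let*
$$n^\delta\le m\le n^{1/\delta},\qquad(\log n)^\delta\le k\le(\log n)^{2-\delta}.$$
*Let $A\in[0,1]^{n\times m}$ have i.i.d. uniform entries. Under Assumption 1, an algorithm running in time $n^{\min(k,\log n)^{1-\epsilon}}$ outputs a $k$-sparse $x$ with $V(x)\ge(1-k^{-2})V(x^*(k))$ with probability $o(1)$.*

For $k\le\log n$, the exponent $k$ of support enumeration is thus optimal up to a factor $k^{o(1)}$. The theorem also covers supports much larger than $\log n$, where sparse strategies capture almost the whole value of the game [3]. Inverse polylogarithmic accuracy is already hard, so the difficulty does not come from the precision of the payoffs.

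**Random general-sum security games.** Let each schedule contain each target independently with probability $p$. This is the independent-inclusion version of the randomized schedules in [14]. The target values are arbitrary, provided that they are chosen independently of the schedules. They may be uniform random, zero-sum, or derived from field data.

**Theorem 2.** *Fix $p,\delta,\epsilon\in(0,1)$, and let*
$$R\ge(\log n)^\delta,\qquad\frac{R\log n}{(1-p)^R}\le T\le n^{1/10}.$$
*Under Assumption 1, for any target values, an algorithm running in time $n^{R^{1-\epsilon}}$ outputs a commitment $x$ with $V(x)\ge(1+1/T)V(x^*)$ with probability $o(1)$. In particular, it finds an SSE with probability $o(1)$.*

The proof is in Appendix A.4. Up to a factor $1+o(1)$, the lower limit on $T$ is the point where the expected number of allocations covering every target drops below one. Beyond that point, expansion to normal form is nearly the best possible algorithm. The proof also shows that $V(x^*)\ge-2(1-p)^R\max_t|u_d(t)|$ with high probability. These games therefore give the defender the same large advantage that [14] found for disjoint schedules.

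The reduction applies to a classical problem on random graphs as well (Appendix A.5).

**Corollary 3.** *Fix $\epsilon>0$. Under Assumption 1, along an explicit infinite sequence of values of $n$, an algorithm running in time $n^{(\log n)^{1-\epsilon}}$ finds a minimum dominating set of $G(n,1/2)$ with probability $o(1)$.*

Exhaustive search solves this problem in time $n^{O(\log n)}$ with high probability.

## 4 Design of the Reduction

The reduction has three stages. Fix $\delta\in(0,1)$, and let $n_0=\lfloor\sqrt n\rfloor$, $(\log n)^\delta\le b\le\log n$ and $m\le n^{1/\delta}$. We work with random arrays whose rows are indexed by $(i,c)\in[b]\times[n_0]$ and whose columns are indexed by $j\in[m]$. A uniform *key* $(c_1,\dots,c_b)\in[n_0]^b$ selects the *hidden rows* $(i,c_i)$.

An array *hides its key* if, for every fixed $\epsilon>0$ and all large $n$, no algorithm running in time $n^{b^{1-\epsilon}}$ recovers the key with probability $n^{-b^{1-\epsilon}}$ or more.

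### 4.1 Hidden Sums

**Lemma 4.** *Consider an array over $\mathbb T$ whose columns are independent given the key. Each column is uniform subject to its hidden entries summing to a fresh sample of $\mathcal N(0,b^2\alpha^2)$, where $\alpha=\ell^{-13}$ and $\ell=\lfloor b\log n/(\log\log n)^2\rfloor$. Under Assumption 1, this array hides its key.*

This is a variant of the hardness of LWE with sparse secrets [11]. The short proof uses the lossy-matrix idea of [10] and the noise correction of [18].

### 4.2 Planting a Rare Event

Let $\eta=(\log n)^{-6}$ and $\gamma=(\log n)^{-9}$. For $i\in[b]$, let $\nu_i$ be a law on $[0,1]\cup\{\infty\}$ that has an efficiently computable density $f_i$ on $[0,1]$. Put $\nu=\nu_1\otimes\dots\otimes\nu_b$. For a threshold $\beta\in[1,2b]$, define the *bad event* $D=\{\xi:\sum_i\xi_i\le\beta\}$, and suppose that $\mu=\nu(D)>0$.

**Lemma 5.** *Let $\tau_1,\dots,\tau_m\in[0,1]$, and suppose that*
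$$\text{(i) } f_i\le\eta\text{ for all }i,\qquad\text{(ii) }\nu\Big(\beta-\gamma<\sum_i\xi_i\le\beta\Big)\le\eta\mu,\qquad\text{(iii) }\mu\sum_j\tau_j^2\le(\log n)^4.$$
*Draw the hidden entries of column $j$ with density $\pi_j=(1-\tau_j\mathbf 1_D)/(1-\tau_j\mu)$ relative to $\nu$. Draw every other entry of a row $(i,c)$ from $\nu_i$, with all draws independent. Under Assumption 1, this array hides its key.*

In our applications a row of the array stands for a block of actions, and a finite entry means that the block performs unusually badly against column $j$. Condition (i) says that a bad outcome needs a rare event in every block.

From a hidden sum, we can suppress $D$ while leaving the joint law of any $b-1$ blocks unchanged. In the simplest case this gives the planted orthogonal vectors distribution of Kühnemann, Polak and Rosen [15], who conjectured its hardness. Keeping those marginals forces corrections outside $D$. We show that the corrections carry only an $O(b\eta)$ fraction of the planted information, so they can be dropped.

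### 4.3 Removing the Planted Solution

Suppose that $S$ is uniform among $N$ possibilities, and that given $S$ the instance has density $W_S$ relative to the unplanted model. Every algorithm, with output $\hat S$, then satisfies
$$\mathbb P_{\rm planted}[\hat S=S]=\frac1N\,\mathbb E_{\rm unplanted}\big[W_{\hat S}\big].\tag{1}$$
Such comparisons are familiar from random graphs and constraint satisfaction [1, 12]. We prove that a near-optimal commitment in the unplanted game reveals a tuple $\hat S$ with $W_{\hat S}\ge N\,n^{-b^{1-\Omega(1)}}$. By (1), a solver then recovers the key too often, contradicting Lemma 5.

## 5 Conclusion

Under a standard cryptographic assumption, random instances of two central commitment problems need nearly the time of exhaustive search. A high defender utility is therefore not evidence that a benchmark is computationally easy. Random games may be poor models of practice, as [14] argues, and still be sound tests of exact solvers.

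**Limitations.** The results are conditional and asymptotic, and they do not predict running times at experimental sizes. They concern accurate solutions, and they do not rule out coarse approximations. We do not treat sparse commitments with independent general-sum payoffs, or supports of polynomial size. The exponent $1/10$ in Theorem 2 has not been optimized.

## A Proofs

Throughout, $n$ is large and $\Lambda=(\log\log n)^2$. Thus $\Lambda$ is smaller than every fixed positive power of $\log n$, and $e^{-\Omega(\Lambda)}$ is smaller than every fixed negative power. Implicit constants may depend on $p$, $\delta$ and $\epsilon$. In Appendices A.3 and A.4, Lemma 5 is applied with $\delta/2$ in place of $\delta$.

### A.1 Proof of Lemma 4

Fix $\epsilon>0$. Since $\ell\le b^{1+1/\delta}$, we can choose $\theta<1$ with $\ell^{1-\theta}\le b^{\epsilon/2}$. Then $b^{1-\epsilon}\log n=o(\ell^\theta)$.

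Give each row $r$ a uniform vector $a_r\in\mathbb Z_q^\ell$. Consider an array that is either uniform or has entries $\langle a_r,s_j\rangle/q+e_{rj}$, with independent uniform secrets $s_j$ and independent errors $e_{rj}\sim\mathcal N(0,\alpha^2)$. By a hybrid argument over the columns, no test running in time $n^{O(b^{1-\epsilon})}$ separates the two cases with advantage $m2^{-\ell^\theta}$.

**Construction of the test.** Sample a key, and replace the last hidden row by minus the sum of the other hidden rows. Let $\Gamma$ be the $b\times(b-1)$ matrix formed by the identity with a row of $-1$'s below it. The largest eigenvalue of $\Gamma^\top\Gamma=I+\mathbf 1\mathbf 1^\top$ is $b$, so $bI-\Gamma\Gamma^\top\succeq0$.

In each column, add fresh Gaussian noise of covariance $\alpha^2(bI-\Gamma\Gamma^\top)$ to the hidden entries. Add independent Gaussian noise of variance $(b-1)\alpha^2$ to all other entries. Run the recovery algorithm on the result, and accept if it returns the key.

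**Analysis of the test.** Suppose the input is uniform. Since $\mathbf 1^\top\Gamma=0$, the hidden entries of a column sum to a Gaussian of variance $b^2\alpha^2$, and they are otherwise uniform. The result is exactly the array of the lemma.

Now suppose the input comes from LWE. Let $a'$ be obtained from $a$ by replacing the last hidden vector with minus the sum of the other hidden vectors. The resulting array is $\langle a'_r,s_j\rangle/q$ plus i.i.d. $\mathcal N(0,b\alpha^2)$ noise, so given $a'$ it is independent of the key. Every value of the pair (key, $a'$) has probability at most $n_0^{-b}q^{-\ell(bn_0-1)}$. Summing over the $q^{\ell bn_0}$ values of $a'$, any algorithm guesses the key with probability at most $q^\ell n_0^{-b}$. This is at most $n^{-b/3}$, because $\ell\log q=o(b\log n)$.

The recovery probability in the lemma is therefore at most $n^{-b/3}+m2^{-\ell^\theta}<n^{-b^{1-\epsilon}}$. ∎

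### A.2 Proof of Lemma 5

Let $\kappa=1/(8b)$, and start from the array of Lemma 4. Since $\ell\ge\log n$, its noise $e$ has standard deviation at most $(\log n)^{-12}$, whereas $\kappa\gamma/2\ge(\log n)^{-10}/16$. We may thus condition on $|e|\le\kappa\gamma/2$ in every column, at a total variation cost below $e^{-(\log n)^3}$.

**Construction of the array.** Let $\mathcal I=[-\kappa\gamma/2,\ \kappa\beta-\kappa\gamma/2]\subset\mathbb T$, and define
$$\varphi_0=\mathbf 1_{\mathcal I}-\mathbf 1_{\mathcal I+1/2},\qquad\varphi(y)=\mathbb E_e[\varphi_0(y-e)].$$
Both functions integrate to zero and are bounded by 1 in absolute value. For $\xi\in[0,1]^b$ we have $\kappa\sum_i\xi_i\le1/8$, so the arc $\mathcal I+1/2$ is out of reach. Hence $\varphi(\kappa\sum_i\xi_i)$ lies in $[0,1]$. It equals 1 if $\sum_i\xi_i\le\beta-\gamma$, and it equals 0 if $\sum_i\xi_i>\beta$.

For each column $j$, draw a shift with density $1-\tau_j\varphi_0$ and add it to that column's entry in every row $(1,c)$. The hidden entries $u_1,\dots,u_b$ of the column now have joint density $1-\tau_j\varphi(\sum_iu_i)$. The other entries remain uniform and independent.

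Next, process each entry $u$ of each row $(i,c)$ independently. If $u\in[0,\kappa]$, output $\xi=u/\kappa$ with probability $f_i(u/\kappa)/\kappa\le1$. In every other case output $\infty$. This maps the uniform law to $\nu_i$. Neither step uses the key.

**Analysis of the array.** Fix a column and write $\tau=\tau_j$. Its hidden outputs have density
$$\lambda(\xi)=1-\tau\,\mathbb E\Big[\varphi\Big(\sum_iu_i\Big)\,\Big|\,\xi\Big]$$
relative to $\nu$, where the expectation is computed for independent uniform inputs $u_i$.

Let $\eta_i=\nu_i([0,1])\le\eta$ and $r_i=\eta_i/(1-\eta_i)$. If $\xi_i$ is finite, then $u_i=\kappa\xi_i$. If $\xi_i=\infty$, then $u_i$ has law $(\mathrm{Unif}-\eta_i\tilde\nu_i)/(1-\eta_i)$, where $\tilde\nu_i$ is the law of $\kappa\xi_i$ conditioned on being finite. Expand the product of these laws. Every term with a uniform factor integrates $\varphi$ to zero. Writing $M=\{i:\xi_i=\infty\}$, we get
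$$\lambda(\xi)=1-\tau\prod_{i\in M}(-r_i)\cdot\mathbb E\Big[\varphi\Big(\kappa\sum_i\xi_i'\Big)\Big],\tag{2}$$
where $\xi'$ is $\xi$ with the coordinates in $M$ resampled conditionally on being finite.

We bound $\chi=\mathbb E_\nu[(1-\tau\mathbf 1_D-\lambda)^2/\lambda]$, with the convention $0/0=0$.

* On $M=\emptyset$, the integrand vanishes outside the layer in (ii). Inside the layer it equals $\tau^2(1-\varphi)^2/(1-\tau\varphi)\le\tau^2$. This case contributes at most $\tau^2\eta\mu$.
* On a fixed $M\ne\emptyset$, we have $\mathbf 1_D=0$ and $\lambda\ge1/2$. Conditionally on all coordinates being finite, $\varphi^2$ has mean at most $\mu/\prod_i\eta_i$. By (2) and Jensen's inequality, this case contributes at most
$$2\tau^2\prod_{i\in M}r_i^2(1-\eta_i)\prod_{i\notin M}\eta_i\cdot\frac{\mu}{\prod_i\eta_i}=2\tau^2\mu\prod_{i\in M}r_i.$$

Since $\sum_{M\ne\emptyset}\prod_{i\in M}r_i\le(1-\eta)^{-b}-1\le2b\eta$, we obtain $\chi\le5b\eta\tau^2\mu$. Note that $\pi_j$ vanishes wherever $\lambda$ does. Expanding the square in $\chi$ gives
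$$\mathbb E_\nu\Big[\frac{\pi_j^2}{\lambda}\Big]=\frac{\chi+1-2\tau\mu}{(1-\tau\mu)^2}\le1+20b\eta\tau^2\mu.$$
By (iii), the product of these factors over all columns is at most $e^{20/\log n}\le2$.

By Cauchy–Schwarz, an algorithm that recovers the key from the array of Lemma 5 with probability $\varepsilon_0$ recovers it from our construction with probability at least $\varepsilon_0^2/2$. Lemma 4, applied with $\epsilon/2$, completes the proof. ∎

### A.3 Proof of Theorem 1

Let $U$ be uniform on $[0,1]^k$. For $x\in\Delta^k$ and $G\subseteq[k]$, put $X_G=\sum_{r\in G}x_rU_r$, $X=X_{[k]}$ and $F_x(v)=\mathbb P[X\le v]$. Let $\bar x$ be the uniform weight vector. Scaling the set $\{X_G\le y\}$ toward the origin shows that
$$\mathbb P[X_G\le sy]\ge s^k\,\mathbb P[X_G\le y]\qquad(0\le s\le1).\tag{3}$$
We use two published facts.

* Among convex combinations of i.i.d. symmetric log-concave variables, the uniform one is the most peaked [19]. In particular, $F_x(v)\ge F_{\bar x}(v)$ for $v<1/2$.
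* A log-concave density on $\mathbb R$ with mean 0 and variance 1 is at least a positive universal constant on $[-1/9,1/9]$ [16, Theorem 5.14].

Given $x$ with positive entries and $v\in(0,1/2)$, let $\mathbb P_h$ be the product law with density proportional to $e^{-hX}$, where $h>0$ is chosen so that $\mathbb E_hX=v$. Coordinate $r$ has relative entropy $J(hx_r)$ with respect to the uniform law, where
$$J(y)=\log\frac y{1-e^{-y}}-1+\frac y{e^y-1}\le\log(1+y).$$
Put $I_G=\sum_{r\in G}J(hx_r)$, $I=I_{[k]}$ and $t_G=\mathbb E_hX_G+I_G/h$. The next lemma shows that a low payoff requires a rare event in every block that carries enough entropy.

**Lemma 6.** *There are universal constants $c,C>0$ such that $h\le k/v$, $\;F_x(v)\le e^{-I}\le C\sqrt k\,F_x(v)$, and for every $G$,*
$$\mathbb P[X_G\le t_G]\le e^{-cI_G},\qquad\mathbb P[X\le v,\ X_G>t_G]\le C\sqrt k\,e^{-cI_G}F_x(v).$$

*Proof.* Under $\mathbb P_h$, the variable $hx_rU_r$ is a standard exponential conditioned to be at most $hx_r$. Its mean is at most 1 and its variance is at most 2. So $hv\le k$ and $\mathrm{Var}_h(hX)\le2k$. Since $X$ is log-concave under $\mathbb P_h$, the second fact gives $\mathbb P_h[v-1/h\le X\le v]=\Omega(k^{-1/2})$. Both bounds on $e^{-I}$ now follow from $d\mathbb P/d\mathbb P_h=e^{-I+h(X-v)}$.

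The likelihood ratio of the coordinates in $G$ is $Z_G=e^{-h(X_G-t_G)}$. Direct integration gives
$$\mathbb E\sqrt{Z_G}=\exp\Big(-\sum_{r\in G}\psi(hx_r)\Big),\qquad\psi(y)=\frac12\log\frac{y/4}{\tanh(y/4)}.$$
The ratio $\psi/J$ is positive and continuous, with limits $1/4$ at zero and $1/2$ at infinity. Hence $\psi\ge cJ$. By Markov's inequality, both $\mathbb P[Z_G\ge1]$ and $\mathbb P_h[Z_G<1]$ are at most $\mathbb E\sqrt{Z_G}\le e^{-cI_G}$. Finally, $\mathbb P[X\le v,\ Z_G<1]\le e^{-I}\,\mathbb P_h[Z_G<1]$. ∎

Set $\Delta=\Lambda^2k+\Lambda\log n$, which is $o(k\log n)$. Define $\bar v\in(0,1/2)$ by
$$F_{\bar x}(\bar v)=\bar\mu:=\frac{k\log n-\Delta}{m}.$$

**Lemma 7.** *With probability $1-o(1)$, we have $V(x^*(k))\ge\bar v$.*

*Proof.* Call a column *low* for a $k$-set $S$ of rows if its average over $S$ is at most $\bar v$. Let $Z$ count the sets with no low column. Since $m\bar\mu^2=o(1)$,
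$$\mathbb EZ\ge(n/k)^k(1-\bar\mu)^m\ge e^{\Delta/2}.$$

Apply Lemma 6 to $(\bar x,\bar v)$, for which $I=\Theta(\log n)$. Let $i_0=\lceil k\Lambda/\log n\rceil$, and suppose that $G=S'\setminus S$ has at least $i_0$ elements. Then $I_G=\Omega(\Lambda)$. A column that is low for both sets is either low for $S$ with $X_G\le t_G$, or low for $S'$ with $X_G>t_G$. The two conditions in the first case are independent. The total probability is thus at most $(1+C\sqrt k)e^{-\Omega(\Lambda)}\bar\mu=o(1/m)$. So $S$ and $S'$ are both counted with probability at most $(1+o(1))(1-\bar\mu)^{2m}$.

For each $S$, at most $n^{2i_0}\le e^{2\Delta/\Lambda}$ sets $S'$ have $|S'\setminus S|<i_0$. Hence
$$\mathbb EZ^2\le(1+o(1))(\mathbb EZ)^2+e^{2\Delta/\Lambda}\,\mathbb EZ=(1+o(1))(\mathbb EZ)^2,$$
and Chebyshev's inequality concludes. ∎

Suppose now that the theorem fails. By Lemma 7, there is a constant $\varepsilon_0>0$ such that, for infinitely many $n$, the solver reaches value $(1-k^{-2})\bar v$ with probability at least $2\varepsilon_0$.

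**Fixing the weights.** Write the output as an ordered tuple $\hat S$ of $k$ distinct rows with weights $\hat x\in\Delta^k$. Replace each $\hat x_r$ by $(\lfloor(k^3-k)\hat x_r\rfloor+1)/k^3$, and add the leftover mass to the first coordinate. The new weights are positive multiples of $k^{-3}$ and dominate $(1-k^{-2})\hat x$. They earn more than $v:=(1-2k^{-2})\bar v$ in every column.

There are at most $k^{3k}$ such weight vectors $x$. By the first fact and (3), each satisfies $mF_x(v)\ge(1-2/k)m\bar\mu$. The probability that some tuple earns more than $v$ in every column under some such $x$ with $mF_x(v)>3k\log n$ is at most $n^kk^{3k}n^{-3k}=o(1)$. So there is one vector $x$ with
$$k\log n-2\Delta+1\le mF_x(v)\le3k\log n\tag{4}$$
such that, with probability at least $\varepsilon_0k^{-3k}$, the tuple $\hat S$ with weights $x$ earns more than $v$ in every column. We fix this $x$ as advice and apply Lemma 6 to $(x,v)$.

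**Construction of the blocks.** By (4), $I=\Theta(\log n)$. The volume of a simplex gives $\bar\mu\le(k\bar v)^k/k!\le(e\bar v)^k$, so $v\ge\bar\mu^{1/k}/(2e)$. Every coordinate therefore has
$$J(hx_r)\le J_{\max}:=\log(1+k/v)=O\Big(\log k+\frac{\log n}k\Big).$$
Let $b=\lfloor\min(k,\log n)/\Lambda^2\rfloor$. Then $b(\Lambda+J_{\max})=o(I)$, so a greedy pass partitions $[k]$ into blocks $G_1,\dots,G_b$ with $I_{G_i}\ge\Lambda$. Write $t_i=t_{G_i}$. Define $\xi_i=X_{G_i}/v$ if $X_{G_i}\le\min(t_i,v)$, and $\xi_i=\infty$ otherwise. Let $\nu_i$ be the law of $\xi_i$, and take $\beta=1$ and $\tau_j=1$. The bad event is
$$D=\{X\le v\text{ and }X_{G_i}\le t_i\text{ for all }i\}.$$

We check the conditions of Lemma 5. By Lemma 6 and (4), $mF_x(v)-1\le m\mu\le mF_x(v)$, which gives (iii). By (3), the layer in (ii) has probability at most $k\gamma F_x(v)\le\eta\mu$.

For (i), note that $\mathbb E_h[x_rU_r]$ increases with $x_r$, while $\mathbb E_hU_r$ decreases. The largest of the means $\mathbb E_h[x_rU_r]$ is at least $v/k$, and all weights are at least $k^{-3}$. So each of these means is at least $v/k^4$, and hence $t_i\ge v/k^4$. The density of $X_{G_i}$ is symmetric and log-concave, and $t_i$ lies below its median by Lemma 6. On $[0,t_i]$ this density is thus at most its value at $t_i$, which is at most $ke^{-c\Lambda}/t_i$ by (3). Hence $f_i\le k^5e^{-c\Lambda}\le\eta$.

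**Construction of the game.** Take the array of Lemma 5 and expand each row $(i,c)$ into $|G_i|$ rows of $A$. In each column, sample their entries from the uniform law on $[0,1]^{G_i}$ conditioned on the given value of $\xi_i$. For $\xi_i=\infty$ this is rejection sampling. For finite $\xi_i$ we sample one coordinate at a time, and the conditional densities are piecewise polynomials with $O(k^3)$ pieces. Add uniform rows until there are $n$ in total, and permute the rows at random.

**Analysis of the game.** The hidden rows form a uniform ordered $k$-tuple $S$. Relative to the uniform model, the density $W_S$ equals $(1-\mu)^{-m}$ when no column restricted to $S$ lies in $D$. This holds whenever $S$ with weights $x$ earns more than $v$ in every column. By (1) and (4), the solver returns $S$, and so reveals the key, with probability at least
$$n^{-k}\,e^{m\mu}\,\varepsilon_0k^{-3k}\ge e^{-3\Delta}.$$
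Since $k/\log n\le\min(k,\log n)^{1-\delta}$, we have $3\Delta\le b^{1-\delta/2}\log n$. The total running time is at most $n^{b^{1-\epsilon/2}}$. This contradicts Lemma 5. ∎

### A.4 Proof of Theorem 2

Let $\mu=(1-p)^R$, $N=\binom nR$ and $\Delta=R^{2/3}\log n$. The hypotheses give $1/T\le\mu=o(1)$, $R=O(\log n)$ and $\Delta=o(\log N)$. For a set $S$ of $R$ schedules, let $Y_{St}$ indicate that $S$ leaves target $t$ uncovered. For fixed $S$, these are independent Bernoulli variables with mean $\mu$.

We describe the achievable coverage through relative entropy, in the spirit of results on random 0/1 polytopes [9]. For $z\in[0,1]^T$, define the likelihood ratio
$$W_S(z)=\prod_t\Big(\frac{z_t}{\mu}Y_{St}+\frac{1-z_t}{1-\mu}(1-Y_{St})\Big).$$
For a scalar $z$, let $d(z)$ be the relative entropy of $\mathrm{Ber}(z)$ with respect to $\mathrm{Ber}(\mu)$. For $0<z\le\mu$, put
$$y=\frac{\mu(1-z)}{z(1-\mu)}\ge1,\qquad g(z)=\log y=-d'(z),\qquad\tau(z)=1-\frac1y.$$
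The factor of $W_S$ at a target with $z_t=z$ can then be written in two ways:
$$\exp\big(d(z)+g(z)(z-Y_{St})\big)=\frac{1-\tau(z)Y_{St}}{1-\tau(z)\mu}.\tag{5}$$
Using $d''\ge1/\mu$ on $(0,\mu]$ and $\log y\le(y-1)/\sqrt y\le y-1$, we obtain
$$\frac{(\mu-z)^2}{2\mu}\le d(z),\qquad zg(z)\le2\mu,\qquad zg(z)^2\le8d(z),\qquad\mu\tau(z)^2\le8d(z).\tag{6}$$

Let $H(L)=\sum_td(\min\{\mu,L/u_a(t)\})$. This function is continuous and nonincreasing, vanishes for large $L$, and has $H(0)\ge T\mu\ge\log N$. Choose $L_0>0$ with $H(L_0)=\log N-\Delta$, and set $L_1=(1+1/T)L_0$ and $L_2=(1+1/T)L_1$. By the second bound in (6),
$$H(L_2)\ge H(L_0)-2\mu T\log(L_2/L_0)\ge\log N-\Delta-1.\tag{7}$$

**Lemma 8.** *With probability $1-o(1)$, there are commitments $x^{(0)},x^{(1)},\dots,x^{(T)}$ such that $z_t(x^{(s)})\le\min\{2\mu,L_1/u_a(t)\}$ for all $t\ne s$, and $z_s(x^{(s)})=1$ for all $s\ge1$.*

*Proof.* **Construction of the commitments.** Fix $s\in\{0,\dots,T\}$. Start from $z_t=\min\{\mu,L_0/u_a(t)\}$ and round the values below $T^{-2}$ down to zero. Since $g(z)\le\log(1/z)$, this raises $\sum_td(z_t)$ by at most $T^{-1}\log(eT^2)\le1$. If $s\ge1$, also reset $z_s=1$. Write $W_S=W_S(z)$, and let $x^{(s)}$ play $S$ with probability proportional to
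$$w_S=W_S\,\mathbf 1\big[W_S\le Ne^{-\Delta/2}\big].$$
Every $S$ with $w_S>0$ covers the targets with $z_t=0$ and, if $s\ge1$, leaves $s$ uncovered. Call the remaining targets *regular*. It suffices to show that the following quantities are positive:
$$\Phi_0=\frac1N\sum_Sw_S,\qquad\Phi_t=\frac1N\sum_Sw_S\big((1+1/T)z_t-Y_{St}\big)\quad(t\text{ regular}).$$

**Analysis of the means.** Under the law with density $W_S$, the variables $Y_{St}$ are independent $\mathrm{Ber}(z_t)$. The mean of $\log W_S$ is then at most $\log N-\Delta+1+\log(1/\mu)\le\log N-3\Delta/4$. By (5), its centered part is $\sum_tg(z_t)(z_t-Y_{St})$, summed over regular targets. For $\lambda\ge0$ we have $\mathbb Ee^{\lambda(z_t-Y_{St})}\le e^{\lambda^2z_t/2}$, and (6) gives $\sum_tz_tg(z_t)^2\le8\log N$. By Chernoff's method, the truncation removes probability at most
$$\exp\Big(-\frac{(\Delta/4)^2}{16\log N}\Big)\le\frac1n.$$
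Hence $\mathbb E\Phi_0\ge1/2$ and $\mathbb E\Phi_t\ge z_t/T-1/n\ge T^{-3}/2$.

**Analysis of the variances.** Terms with disjoint $S$ and $S'$ are independent. Every other pair has covariance at most $\mathbb E[w_Sw_{S'}]$, and such pairs form a fraction at most $R^2/n$ of all pairs. Let $i=|S'\setminus S|$. The correlation of $Y_{St}$ and $Y_{S't}$ is at most $(1-p)^i$, so
$$\mathbb E[W_SW_{S'}]\le\prod_t\Big(1+\frac{(z_t-\mu)^2}{\mu(1-\mu)}(1-p)^i\Big)\le\frac1\mu\exp\big(4(1-p)^i\log N\big).$$
Here the factor $1/\mu$ accounts for target $s$. The other factors use the first bound in (6), which also holds at $z=0$. For $i\ge\Lambda$, the right-hand side is at most $2T$.

For each $S$, at most $n^{2\Lambda}$ sets $S'$ have $i<\Lambda$, and for these the truncation gives $\mathbb E[w_Sw_{S'}]\le Ne^{-\Delta/2}$. Each variance is thus at most
$$2TR^2/n+n^{2\Lambda}e^{-\Delta/2}\le3TR^2/n.$$
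By Chebyshev's inequality and a union bound over at most $(T+1)^2$ pairs $(s,t)$, the failure probability is $O(T^9R^2/n)=o(1)$. ∎

**Extracting an allocation.** Assume the event of Lemma 8, and let $x$ satisfy $V(x)\ge(1+1/T)V(x^*)$. Let $s$ be the attacked target and $L=u_a(s)z_s(x)$ the attacker's utility. We claim that $L\le L_2$.

Otherwise $L_1/u_a(s)<1$, and some mixture of $x^{(0)}$ and $x^{(s)}$ leaves $s$ uncovered with probability exactly $L_1/u_a(s)$. Target $s$ is a best response to this mixture, so $V(x^*)\ge u_d(s)L_1/u_a(s)$. It follows that
$$V(x)=\frac{u_d(s)L}{u_a(s)}<\frac{u_d(s)L_2}{u_a(s)}\le(1+1/T)V(x^*),$$
a contradiction.

Put $z'_t=\min\{\mu,L_2/u_a(t)\}$. For every target, either $g(z'_t)=0$ or, by the claim, $z_t(x)\le z'_t$. Enlarge each allocation in the support of $x$ to exactly $R$ schedules, which can only increase coverage. By (5), the average of $\log W_S(z')$ under $x$ is then at least $H(L_2)$. Scanning the support and using (7), we find a set $\hat S$ with
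$$W_{\hat S}(z')\ge Ne^{-\Delta-1}.\tag{8}$$

**Construction of the game.** Suppose that a solver succeeds with constant probability for infinitely many $n$. By averaging, we may fix the target values as advice. The solver then yields (8) with probability at least a constant $\varepsilon_0>0$.

Let $b=\lfloor R/\Lambda\rfloor$, and write $R=R_1+\dots+R_b$ with integers $R_i\ge\lfloor\Lambda\rfloor$. Let $\nu_i$ have constant density $(1-p)^{R_i}\le\eta$ on $[0,1]$, so (i) holds. Take $m=T$, $\beta=2b$ and $\tau_t=\tau(z'_t)$. Then $D$ is the event that all coordinates are finite, and its probability is $\mu$. The layer in (ii) is empty. Condition (iii) holds because $\mu\sum_t\tau_t^2\le8\log N$ by (6).

Expand each row $(i,c)$ of the array of Lemma 5 into $R_i$ schedules. If its entry in column $t$ is finite, none of them contains $t$. Otherwise they contain $t$ independently with probability $p$, conditioned on at least one of them doing so. Add independent random schedules until there are $n$ in total, and permute the schedules at random.

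**Analysis of the game.** The hidden schedules form a uniform $R$-set $S$. By (5), the instance has density exactly $W_S(z')$ relative to the unplanted model. By (1) and (8), we recover the key with probability at least $\varepsilon_0e^{-\Delta-1}\ge n^{-b^{3/4}}$, in time at most $n^{b^{1-\epsilon/2}}$. This contradicts Lemma 5. ∎

### A.5 Proof of Corollary 3

For each large $R$, let $\mu=2^{-R}$, and let $n$ be the least integer above $2^R$ with $n\mu\ge(R-R^{2/3})\log n$. With $\Delta=R^{2/3}\log n$, we have $n\mu=R\log n-\Delta+o(1)$ and $R=\Theta(\log n)$.

The expected number of dominating $R$-sets is $\binom nR(1-\mu)^{n-R}\ge e^{\Delta/2}$. Two $R$-sets with $|S'\setminus S|\ge\Lambda$ both dominate with probability at most
$$(1-2\mu+2^{-\Lambda}\mu)^{n-2R}=(1+o(1))(1-\mu)^{2(n-R)}.$$
For each $S$, at most $n^{2\Lambda}=e^{o(\Delta)}$ sets are closer than this. As in Lemma 7, a dominating $R$-set exists with probability $1-o(1)$. After padding its output, a solver with constant success probability finds one with probability at least a constant $\varepsilon_0>0$.

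Use the last construction of Appendix A.4 with $p=1/2$ and all $\tau_t=1$, without the added schedules. Let $Rn_0$ vertices be the schedules, and let the other $m=n-Rn_0$ vertices be the targets. Condition (iii) holds since $m\mu\le R\log n$. Decide all remaining edges by fair coins, and permute the vertices at random.

Given the key and the permutation, every graph dominated by the hidden set has density $(1-\mu)^{-m}$ relative to $G(n,1/2)$. By (1), the solver reveals the key with probability at least $\varepsilon_0n^{-R}e^{m\mu}\ge\varepsilon_0e^{-\Delta-1}$, which again contradicts Lemma 5. ∎
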